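# The Price of Silence: Sharp Penalty Thresholds for Virtual Compensation in Federated Primal-Dual Learning

Claude

*Autonomous unpublished manuscript*

## 1. Details on the Problem

FedCVC [1] counters dual drift by multiplying the dual step of a returning client by $1+\beta R$, where $R$ is the length of its silence. The analysis in [1] replaces $R$ by its mean. However, the effects of successive visits multiply, so a run of long silences can greatly amplify a dual error.

We ask **how large the penalty $\alpha$ must be to make a given discount factor $\beta$ safe**. The answer is governed by a tail index $q$, with transitions at $q=1$ and $q=1/2$. Both lie beyond the point where mean-square convergence fails.

### 1.1. Settings

Let $f=\frac1N\sum_i f_i$. Each $f_i$ is $L$-smooth and possibly nonconvex, and $f$ is $\mu$-strongly convex with minimizer $w^*$. Put $\kappa=L/\mu$ and $A=\alpha/L$. Gradients are exact.

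Fix $p\in(0,1)$ and let $M=pN$. The active sets $C^t$ are independent across rounds. Under *uniform sampling*, $C^t$ is a uniform $M$-subset. Under *independent sampling*, each client joins independently with probability $p$.

**Algorithm 1** (FedCVC, following Eqs. (18), (19) and the display after (52) in [1])

Set $\lambda_i^0=0$ and $R_i^0=1$. In round $t$:

1. Each $i\in C^t$ starts at $v=w^t$ and repeats $v\leftarrow v-\eta(\nabla f_i(v)-\lambda_i^t+\alpha(v-w^t))$ for $K$ steps. Let $d_i^t=w^t-v$.
2. Active clients set $\lambda_i^{t+1}=\lambda_i^t+\alpha(1+\beta R_i^t)d_i^t$ and $R_i^{t+1}=1$. The others keep $\lambda_i$ and increase $R_i$ by one.
3. The server sets $w^{t+1}=w^t-\frac1M\sum_{i\in C^t}d_i^t-\frac1{\alpha N}\sum_i\lambda_i^{t+1}$.

Assume $\beta>0$ and $0<\alpha\eta\le1$. We hold the local progress $\theta=1-(1-\alpha\eta)^K$ fixed as $\alpha$ varies. Let $R$ be geometric, with $\Pr(R=r)=p(1-p)^{r-1}$. Define
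$$Q(r)=1-\theta(1+\beta r),\qquad q=\sup\{s>0:\mathbb E|Q(R)|^s<1\},$$
with $q=0$ if the set is empty. By convexity, $\mathbb E|Q(R)|^s$ is below $1$ for $0<s<q$ and above $1$ for $s>q$.

### 1.2. Baselines

- **FedDyn** [2] is the case $\beta=0$. Dai and Yan [3] prove its linear convergence when only the average loss is strongly convex.
- **A-FedPD** [4] identifies dual drift and corrects it on the server.
- **FedAWE** [5] scales primal updates by the silence and has no dual recursion.
- **Heavy-tail theory** for random affine recursions is due to Kesten [6], and $q$ is his index. It is applied to SGD in [7]. Here $N$ such recursions are coupled through the model.
- **Path-length bounds** for gradient descent are studied in [8]. Lemma 3 gives a version that tolerates arbitrary perturbations.

Our divergence proof borrows Cauchy averaging from Lloyd [9]. Its comparison of two window lengths is modeled on Goldstein and Schlag [10].

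## 2. Main Results

Let $A^*(N,\kappa)$ be the infimum of those $A_1\ge1$ such that $w^t\to w^*$ almost surely for all $A\ge A_1$, all $K$ and all problems above. Tab. 1 summarizes Corollary 1, which gives the precise hypotheses.

| Tail index | Range of $\beta$ when $\theta=1$ | Safe penalty $A^*$ |
|---|---|---|
| $q>1$ | $\beta<p$ | $O(\log^2 2\kappa)$, for every $N$ |
| $\frac12<q\le1$ | $p\le\beta<\beta_{1/2}$ | $(N\kappa)^{\frac{1-q}{2q-1}+o(1)}$ |
| $0<q\le\frac12$ | $\beta_{1/2}\le\beta<e^{-\mathbb E\log R}$ | above every power of $N\kappa$ |

Table 1. The three regimes. Here $\beta_{1/2}=(\mathbb E\sqrt R)^{-2}\sim4p/\pi$ as $p\to0$.

A heuristic explains the exponent. A model step of relative size $1/(A\kappa)$ changes each scaled dual error by $1/(A^2\kappa)$. One client must amplify this by $NA^2\kappa$ to displace the model by its own size. Such bursts occur at rate $N(NA^2\kappa)^{-q}$. This equals the contraction rate $1/(A\kappa)$ when $A^{2q-1}=(N\kappa)^{1-q}$.

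Heavy tails are tied to the purpose of the method. Cancelling the mean dual drift forces $q<2$ (Proposition 1), which rules out a mean-square guarantee at every penalty (Proposition 2). For $\theta<1$ and small $p$, the cancelling rule still has $q>1$, so it converges almost surely at a penalty independent of $N$.

## 3. Proofs

### 3.1. Preliminaries

Constants $c,C>0$ may depend on $p,\theta,\beta$ and on the exponents $s,s',\varepsilon$ below. They never depend on $N,K,A,\kappa$ or the dimension. Write $\mathbb E_t$ for expectation given the rounds before $t$.

Put $e_i^t=(\nabla f_i(w^t)-\lambda_i^t)/\alpha$. Let $\tilde e_i^t=e_i^t-(1+\beta R_i^t)d_i^t$ for active clients, and $\tilde e_i^t=e_i^t$ otherwise. Then
$$\delta^t:=w^{t+1}-w^t=-\frac{\nabla f(w^t)}\alpha+k^t,\qquad k^t=\frac1N\sum_i\tilde e_i^t-\frac1M\sum_{i\in C^t}d_i^t,\tag{1}$$
$$e_i^{t+1}=\tilde e_i^t+\big(\nabla f_i(w^{t+1})-\nabla f_i(w^t)\big)/\alpha.\tag{2}$$

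**Lemma 1.** *If $A\ge2$, then $\|d_i^t-\theta e_i^t\|\le2\|e_i^t\|/A$.*

*Proof.* The local displacement $u=w^t-v$ starts at zero and evolves by $u\leftarrow(1-\alpha\eta)u+\alpha\eta(e_i^t+u')$, where $\|u'\|\le\|u\|/A$. By induction, $\|u\|\le2\|e_i^t\|$. Unrolling the recursion gives the claim. □

### 3.2. Exact Compensation

To isolate dual drift, take one client with $d_i^t=\theta e_i^t$ whose scaled gradient $\nabla f_i(w^t)/\alpha$ increases by a fixed vector $v\ne0$ each round. Let $X_j$ be its error on arrival at visit $j$.

**Proposition 1.** *We have*
$$\mathbb EX_{j+1}=\mathbb EQ(R)\,\mathbb EX_j+\big(\operatorname{Cov}(Q(R),R)+1/p\big)v.$$
*The drift term vanishes exactly when $\theta\beta=p/(1-p)$. This choice has $q<2$. For fixed $\theta<1$ and all small $p$, it has $q>1$.*

*Proof.* Let $R_j$ be the gap before visit $j$. Then $X_{j+1}=Q(R_j)X_j+R_{j+1}v$, and $X_j-R_jv$ is independent of $R_j$. This gives the identity.

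The covariance equals $-\theta\beta(1-p)/p^2$. When it equals $-1/p$, we get $\operatorname{Var}Q(R)=1/(1-p)>1$. Finally, as $p\to0$, $\theta\beta R$ is uniformly integrable and tends in law to a unit exponential. Hence $\mathbb E|Q(R)|\to2e^{\theta-1}-\theta<1$. □

By Cauchy–Schwarz, any other function of $R$ that cancels the drift also has variance at least $1/(1-p)$.

**Proposition 2.** *Let $q<2$ and $N\ge3$. Take $f_1(w)=w$, $f_2=0$ and $f_i(w)=Lw^2/2$ for $i\ge3$. Under either sampling model and for every $\alpha$, the quantity $\frac1T\sum_{t<T}\mathbb E|\nabla f(w^t)|^2$ grows exponentially in $T$.*

*Proof.* Here $e_2^t=0$, and each visit multiplies $e_1$ by $Q(R)$. The positive numbers $u_t=\mathbb E(e_1^t)^2$ therefore satisfy
$$u_t\ge\sum_{r\le t}\Pr(R=r)Q(r)^2u_{t-r}.$$
Choose $r_0$ and $\gamma>1$ with $\sum_{r\le r_0}\Pr(R=r)Q(r)^2\gamma^{-r}\ge1$. Induction gives $u_t\ge c\gamma^tu_0$.

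Given the past, the random part of $\delta^t$ is $-\sum_{i\in C^t}v_i$, where $v_i=(1/M+(1+\beta R_i^t)/N)d_i^t$. Since $v_2=0$, its variance is at least $p(1-p)v_1^2/2$ in both models. Thus $\mathbb E(\delta^t)^2$ grows exponentially. The claim follows because $\nabla f$ is affine with positive slope. □

In particular, Theorem 3 of [1] needs an additional restriction on $\theta\beta$.

### 3.3. Weighted Silence Table

Fix $s\in(0,1]$ with $s<q$. By dominated convergence, there is $\epsilon_0\in(0,p)$ such that $\bar Q(r)=|Q(r)|+\epsilon_0r$ satisfies $\mathbb E[(1-\epsilon_0)^{-R}\bar Q(R)^s]\le1$. Define
$$\phi(r)=\mathbb E\big[(1-\epsilon_0)^{-R}\bar Q(r+R-1)^s\big],\qquad \mathcal E_t(u)=N^{-s}\sum_i\phi(R_i^t)\|u_i^t\|^s.$$
Then $cr^s\le\phi(r)\le Cr^s$. Let $\bar Q_i^t=\bar Q(R_i^t)$ if $i\in C^t$, and $\bar Q_i^t=1$ otherwise.

**Lemma 2.** *We have $\mathbb E_t[\phi(R_i^{t+1})(\bar Q_i^t)^s]\le(1-\epsilon_0)\phi(R_i^t)$. Hence, if adapted vectors satisfy $\|u_i^{t+1}\|\le\bar Q_i^t\|u_i^t\|+v_i^t$ with $v_i^t\ge0$, then*
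$$\mathbb E_t\mathcal E_{t+1}(u)\le(1-\epsilon_0)\mathcal E_t(u)+CN^{-s}\sum_iR_i^t\,\mathbb E_t(v_i^t)^s.$$

*Proof.* The first claim follows from $\phi(1)\le1$ and the identity $(1-\epsilon_0)\phi(r)=p\bar Q(r)^s+(1-p)\phi(r+1)$. For the second, use $(a+b)^s\le a^s+b^s$ and $\phi(R_i^{t+1})\le CR_i^t$. □

Write $\mathcal E_t=\mathcal E_t(e)$ and $\bar R^t=\frac1N\sum_iR_i^t$. For large $A$, Lemma 1 gives $\|\tilde e_i^t\|\le\bar Q_i^t\|e_i^t\|$. If every $f_i$ is $\alpha\zeta$-smooth with $\zeta\le1/A$, then (1) and (2) yield
$$\|k^t\|^s\le C_1\mathcal E_t,\qquad \mathbb E_t\mathcal E_{t+1}\le(1-\epsilon_0)\mathcal E_t+C\bar R^tN^{1-s}\zeta^s\big(\|\nabla f(w^t)/\alpha\|^s+\mathcal E_t\big).\tag{3}$$

### 3.4. Convergence

Inequality (3) charges for the length of each gradient step. We first build a potential that pays for this length. Put $\Lambda=2+\log\kappa$ and $Pw=w-\nabla f(w)/\alpha$, where $\alpha\ge L$.

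**Lemma 3.** *There is a $1$-Lipschitz function $\ell$ such that*
$$\frac{\|w-w^*\|}\Lambda\le\ell(w)\le\|w-w^*\|,\qquad \ell(Pw)\le\ell(w)-\frac{\|\nabla f(w)\|}{2\alpha\Lambda}.$$

*Proof.* Assume $w^*=0$ and $f(0)=0$. The Pasch–Hausdorff envelope $f_{[u]}(w)=\inf_v\{f(v)+u\|w-v\|\}$ is $u$-Lipschitz and lies in $[0,u\|w\|]$. By convexity it equals $f(w)$ when $u\ge\|\nabla f(w)\|$. Since $P$ is nonexpansive and decreases $f$, we also have $f_{[u]}(Pw)\le f_{[u]}(w)$.

For $r\ge\|w\|$, set
$$\Psi(w,r)=r+\int_{\mu r}^\infty f_{[u]}(w)\,u^{-2}\,du,\qquad \ell(w)=\Psi(w,\|w\|)/\Lambda.$$
Then $\partial_r\Psi=1-f_{[\mu r]}(w)/(\mu r^2)\in[0,1]$. On the ball of radius $r$, the envelope is $\min(u,Lr)$-Lipschitz, so $\Psi(\cdot,r)$ is $(1+\log\kappa)$-Lipschitz. Thus $\ell$ is $1$-Lipschitz, and the two-sided bound follows.

Finally, take $r=\|w\|\ge\|Pw\|$. For $u\ge\|\nabla f(w)\|\ge\mu r$,
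$$f_{[u]}(Pw)\le f(Pw)\le f_{[u]}(w)-\|\nabla f(w)\|^2/(2\alpha).$$
Integrating gives $\Lambda\ell(Pw)\le\Psi(Pw,r)\le\Lambda\ell(w)-\|\nabla f(w)\|/(2\alpha)$. □

**Theorem 1.** *Let $\frac12<s\le1$ and $s<q$. There is $C$ such that, under either sampling model, if $A\ge1$ and*
$$A^{2s-1}\ge C(N\kappa)^{1-s}\log^2(2A\kappa),$$
*then almost surely*
$$\limsup_{t\to\infty}\frac1t\log\Big(\|w^t-w^*\|+\max_i\|\lambda_i^t-\nabla f_i(w^*)\|\Big)\le-\frac{\mu}{8\alpha\Lambda}.$$

*Proof.* The hypothesis forces $A$ to be large. Write $\ell=\ell(w^t)$ and $g=\|\nabla f(w^t)\|/\alpha\ge\ell/(A\kappa)$. Put $D=sg\ell^{s-1}/(2\Lambda)$, with $D=0$ at $w^*$, and $\rho=s/(2\Lambda A\kappa)$. Lemma 3 and concavity give
$$\ell(w^{t+1})^s\le\ell^s-D+C_1\mathcal E_t,\qquad \rho\ell^s\le D\le\ell^s,\qquad g^s\le C\Lambda(A\kappa)^{1-s}D.$$

Define $V_t=\ell^s+(2C_1/\epsilon_0)\mathcal E_t$ and $X=D+C_1\mathcal E_t$, so that $\rho V_t\le X\le V_t$. By (3), with $\iota=C\Lambda(N\kappa)^{1-s}A^{1-2s}$,
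$$\mathbb E_tV_{t+1}\le V_t-(1-\iota\bar R^t)X\le\Big[1-\frac\rho2+\frac1N\sum_i\big(\iota R_i^t-\tfrac12\big)_+\Big]V_t.$$
Dividing $V_t$ by the product of the earlier brackets gives a nonnegative supermartingale, which is almost surely bounded. Each $R_i^t$ is an ergodic chain whose stationary law is that of $R$. Therefore
$$\limsup t^{-1}\log V_t\le-\rho/2+\mathbb E(\iota R-\tfrac12)_+.$$
If the constant in the hypothesis is large enough, the last term is at most $C(1-p)^{1/(2\iota)}\le C(A\kappa)^{-2}\le\rho/4$. Since $V_t$ controls $\|w^t-w^*\|^s$ and every $\|e_i^t\|^s$, the theorem follows. □

### 3.5. Divergence

Throughout this section, sampling is independent, $0<q<1$, and $Q(r)\ne0$ for every integer $r\ge1$. Thus $|Q(r)|\ge cr$. Fix $\varepsilon\in(0,1)$, let $A$ be large and $N\ge2$, and assume
$$A^\varepsilon\le\kappa\le A^{1/\varepsilon},\qquad N^{1-q}\le A^{q-\varepsilon},\qquad A^{2q-1+\varepsilon}\le(N\kappa)^{1-q}.\tag{4}$$
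A quantity is *negligible* if it is $O(A^{-j})$ for every $j$.

**Scales.** Set
$$\Gamma=A^{\varepsilon q/6},\quad m=\lfloor\Gamma^{(1-q)/50}\rfloor,\quad n=m^2,\quad T=m^7,\quad y=\frac1{A\kappa},\quad H=\frac1{2A\Gamma}.$$
Since $N/(Hy)\le A^C$, we can fix $q/2\le s<q<s'<1$ with $(N/(Hy))^{(s'-s)/q}\le m$. Put $\chi=N^{1-s}A^{-s}$ and $\nu=N^{1-s}(Hy)^s$. The last condition in (4) gives $\nu\ge N^{1-q}(Hy)^q\ge yA^\varepsilon/(2\Gamma)$. Altogether,
$$\chi\le mA^{-\varepsilon},\quad \chi+\kappa^{-s}\le2\Gamma^{-3},\quad y\le H,\quad \Gamma y\le\nu\le\chi,\quad T^5\le\Gamma^{1-q}.\tag{5}$$

**Instance.** Let $\xi$ be a standard Cauchy variable conditioned on $|\xi|\le\Gamma$, independent of participation. Choose signs $\sigma_i=\pm1$ summing to zero, with one $\sigma_i=0$ if $N$ is odd. Take
$$f_i(w)=\alpha z_iw^2/2,\qquad z_i=y+\sigma_iH\xi.$$
These losses are $L$-smooth, and their average has curvature $\mu$.

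Here $d_i^t=\theta_ie_i^t$ with $|\theta_i-\theta|\le2/A$. The state $x=(w,e_1,\dots,e_N)$ obeys
$$\delta^t=-yw^t+\frac1N\sum_ib_i^te_i^t,\qquad e_i^{t+1}=Q_i^te_i^t+z_i\delta^t.\tag{6}$$
For inactive clients, $Q_i^t=b_i^t=1$. For active clients, $Q_i^t=1-\theta_i(1+\beta R_i^t)$ and $b_i^t=Q_i^t-\theta_i/p$.

Use the norm $\|x\|=|w|+\frac1N\sum_i|e_i|$. Since $1+|b_i^t|\le C|Q_i^t|$, the second equation in (6) gives
$$\frac1N\sum_i(1+|b_i^t|)|e_i^t|\le C(\|x^{t+1}\|+|\delta^t|/A).$$
The first equation then gives $|\delta^t|\le C\|x^{t+1}\|$. Hence, for a constant $C_*$,
$$\|x^{t+1}\|\ge e^{-C_*}\|x^t\|.\tag{7}$$

**Responses.** Let $\mathring Q_i^t,\mathring b_i^t$ be the coefficients with $\theta$ in place of $\theta_i$. They do not depend on $\xi$. Define
$$G_i(u)=\sum_{t\ge u}\mathring b_i^t\prod_{j=u}^{t-1}\mathring Q_i^j,\qquad \bar G_i(u)=C_2\sum_{t\ge u}e^{\epsilon_0(t-u)/2}R_i^t\prod_{j=u}^{t-1}\bar Q_i^j,$$
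where $C_2\ge1$ is chosen so that $|b_i^t|,|\mathring b_i^t|\le C_2R_i^t$. Lemma 2 gives
$$\mathbb E_u\bar G_i(u)^s\le CR_i^u.\tag{8}$$
Also define $U_i^0=0$, $U_i^{t+1}=\mathring Q_i^tU_i^t+1$ and $S_i^t=\sum_{u<t}\mathring b_i^uU_i^u$.

For a real random variable $X$, write $\pi(X,a)=\inf_v\Pr(|X-v|\ge a)$. Lévy's inequality states that $\Pr(\max_i|Y_i|\ge a)\le2\Pr(|\sum_iY_i|\ge a)$ for independent symmetric $Y_i$. Applying it to the symmetrizations of independent $X_i$ gives
$$\pi\Big(\sum_iX_i,\frac a2\Big)\ge c\min\Big\{1,\sum_i\pi(X_i,a)\Big\}.\tag{9}$$

**Lemma 4.** *For any initial silence, $\pi(G_i(0),ca)\ge ca^{-s'}$ for $a\ge1$. Also, $\pi(S_i^T,ca)\ge c(T/m)a^{-s'}$ for $A\le a\le A^C$.*

*Proof.* Let $G$ have the law of $G_i(u)$ just after a visit. In distribution,
$$G+1=R-\theta/p+Q(R)(G'+1),$$
where $G'$ is a copy of $G$ independent of $R$. If $G$ were a constant $g$, then $(g+1)\theta(1+\beta r)=r-\theta/p$ for all $r$. The slope would force $g+1>0$ and the intercept would force $g+1<0$. Hence $\pi(G,c)\ge c$.

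Choose $r_0$ with $\sum_{r\le r_0}\Pr(R=r)|Q(r)|^{s'}>1$. Group the gap sequences in $\{1,\dots,r_0\}^j$ by their multiset of entries. There are at most $(j+1)^{r_0}$ groups. So for a large fixed $j$, some group $W$ has common product $\prod|Q|=2\gamma$ and $\Pr(W)\gamma^{s'}\ge2^{s'}$. In particular, $\gamma\ge2$.

With probability at least $ca^{-s'}$, the first visit is followed by $\lceil\log_\gamma a\rceil$ sequences from $W$. Then $G_i(0)$ equals a known number plus a fresh copy of $G$ times a factor of modulus at least $ca$. This proves the first claim.

For the second, observe $U_i$ just after visits. A gap $r$ maps $U$ to $Q(r)(U+r-1)+1$. A sequence from $W$ thus multiplies $|U|$ by at least $\gamma$ once $|U|$ exceeds a constant. From any $U$, one of two fixed large consecutive gaps reaches that constant.

From any state, therefore, a visit leaving $|U|\ge a$ occurs within $m$ rounds with probability at least $ca^{-s'}$. Let $\tau$ be the round after the first such visit. Repeating the trial gives $\Pr(\tau\le T/2)\ge c(T/m)a^{-s'}$. On this event,
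$$|S_i^T-S_i^\tau-U_i^\tau G_i(\tau)|\le|U_i^\tau|e^{-\epsilon_0T/4}\bar G_i(\tau)+\sum_{\tau<u<T}\bar G_i(u).$$
By (8) and $T^2=o(a^s)$, the right side is $o(|U_i^\tau|)$ in conditional probability. Now apply $\pi(G,c)\ge c$. □

The next lemma makes a trajectory forget its initial direction.

**Lemma 5.** *Fix $\xi$, a state $x^0$ and initial silences at most $m$. With probability at least $c$, both of the following hold:*

*(a) $|w^m|\ge\|x^0\|/A$.*

*(b) Every solution $\check x$ of (6) with $\check w^m=0$ satisfies $\|\check x^m\|\le e^{-cm}\|\check x^0\|$.*

*Proof.* Put $J=\frac1N\sum_i\sum_{u\le m}\bar G_i(u)$. By (8), $\mathbb E(J/A)^s\le Cm^2\chi$. So $J/A\le A^{-\varepsilon/2}$ with probability $1-o(1)$, and we work on this event.

For any solution and $\omega\in\{1,e^{\epsilon_0/2}\}$, let $B=\frac1N\sum_i\bar G_i(0)|e_i^0|$ and $D_\omega=\sum_{t<m}\omega^t|\delta^t|$. Unrolling (6) gives
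$$\sum_{t\le m}\omega^t\frac{C_2}N\sum_iR_i^t|e_i^t|\le B+\frac{\omega J}AD_\omega.\tag{10}$$
If $w^m=0$, then $\omega^t|w^t|\le D_\omega$, so $D_\omega\le B+(ym+\omega J/A)D_\omega$. Hence $D_\omega\le2B$, and (10) gives $\omega^m\|x^m\|\le2B\le2NJ\|x^0\|$. This proves (b).

For the given state, (10) and $|w^t|\le|w^0|+D_1$ give $D_1\le|w^0|+2B$. Replacing $\theta_i$ by $\theta$ and extending the horizon to infinity changes the total response to $e_i^0$ by at most $C\bar G_i(0)|e_i^0|/A$. Thus
$$|w^m-w^0-Y|\le CA^{-\varepsilon/2}(|w^0|+B),\qquad Y=\frac1N\sum_iG_i(0)e_i^0,\qquad |Y|\le B.$$

Let $a_0=(\sum_i|e_i^0|^{s'})^{1/s'}/N\ge\frac1N\sum_i|e_i^0|$. By (8) and Hölder's inequality, $\mathbb EB^s\le Cm^2a_0^s$. So $B\le A^{\varepsilon/4}a_0$ with probability $1-o(1)$.

If $|w^0|\ge2A^{\varepsilon/4}a_0$, it follows that $|w^m|\ge|w^0|/4$. Otherwise, apply Lemma 4 with $a=Na_0/|e_i^0|$ to each nonzero error. Then (9) gives $|w^0+Y|\ge ca_0$ with probability at least $c$, while the approximation error is $O(A^{-\varepsilon/4}a_0)$. Both cases give (a). □

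Let $\hat x$ be the solution of (6) started from $(1,0,\dots,0)$. We approximate $\hat w^t$ by
$$F^t=(1-yt)(1-v_t\xi),\qquad v_t=\frac{Hy}{N(1-yt)}\sum_i\sigma_iS_i^t.$$

**Lemma 6.** *Suppose the initial silences are at most $m$. Averaging also over $\xi$,*
$$\mathbb E\log^+\|\hat x^n\|\le Cm^4\nu,\qquad \Gamma^s\sum_{t\le T}\mathbb E|\hat w^t-F^t|^s\le CT^4\nu/\Gamma.$$
*Every transfer matrix $\Phi$ of (6) between two times in $[0,T]$ satisfies $\mathbb E\|\Phi\|^s\le A^C$.*

*Proof.* Fix $\xi$ and let $\zeta=\max_i|z_i|$. Up to time $T'\in\{n,T\}$, all silences are at most $2T'$. Since $T^2\chi=o(1)$, (3) gives, for any solution,
$$\mathbb E\mathcal E_{t+1}\le(1-\tfrac{\epsilon_0}2)\mathbb E\mathcal E_t+CT'N^{1-s}(\zeta y)^s\mathbb E|w^t|^s,\qquad |w^{t+1}|^s\le|w^t|^s+C_1\mathcal E_t.$$
So $\mathbb E[|w^t|^s+(2C_1/\epsilon_0)\mathcal E_t]$ at most doubles over the window. Applying this to the $N+1$ basis vectors proves the last claim.

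For $\hat x$ we obtain $\mathbb E\mathcal E_t\le CT'N^{1-s}(\zeta y)^s$. The first claim follows from $\|\hat x^n\|^s\le1+C\sum_{t\le n}\mathcal E_t$ and $\mathbb E\zeta^s\le CH^s$.

For the second, put $X=\chi y^s\le2\Gamma\nu$. Then $\mathbb E\mathcal E_t\le CTX$ and $\mathbb E|\hat w^t-1|^s\le CTy^s$. The difference $\Delta_i^t=\hat e_i^t+\sigma_iH\xi yU_i^t$ starts at zero and satisfies
$$\Delta_i^{t+1}=\mathring Q_i^t\Delta_i^t+(Q_i^t-\mathring Q_i^t)\hat e_i^t+z_i\big(\hat k^t-y(\hat w^t-1)\big)-y^2.$$
Since $|Q_i^t-\mathring Q_i^t|\le CR_i^t/A$, Lemma 2 gives
$$\mathbb E\mathcal E_t(\Delta)\le CT\big[A^{-s}TX+\chi(TX+Ty^{2s})+N^{1-s}y^{2s}\big]\le CT^2X(\chi+\kappa^{-s}).$$
Finally,
$$\hat w^t-F^t=\sum_{u<t}\Big[-y(\hat w^u-1)+\frac1N\sum_i\big(\mathring b_i^u\Delta_i^u+(b_i^u-\mathring b_i^u)\hat e_i^u\big)\Big].$$
Its $s$-th moment is at most $CT^3X(\chi+\kappa^{-s})$, and (5) finishes the proof. □

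**Theorem 2.** *Let sampling be independent, $0<q<1$, and $Q(r)\ne0$ for all integers $r\ge1$. For each $\varepsilon\in(0,1)$ there is $A_0$ with the following property. If $A\ge A_0$, $N\ge2$ and (4) holds, there are $L$-smooth scalar quadratics with average $\mu w^2/2$ on which, for every $w^0\ne0$,*
$$\limsup_{t\to\infty}t^{-1}\log|w^t|>0\quad\text{almost surely.}$$

*Proof.* **Growth in one block.** Suppose first that the initial silences are at most $m/2$. Let $\mathcal G$ be the event that, throughout $[0,T]$:

- all silences are at most $m$;
- all transfer matrices have norm at most $e^{\sqrt m}$;
- $|F^t|\ge1/\Gamma$ and $|\hat w^t-F^t|\le1/(2\Gamma)$.

The first two conditions fail with negligible probability. The variable $v_t$ is independent of $\xi$, and (8) gives $\mathbb E|v_t|^s\le CT^2\nu$. For fixed $v$, the Cauchy density gives $\Pr(|1-v\xi|<2/\Gamma)\le C|v|^s/\Gamma$. Together with Lemma 6, this yields
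$$\Pr(\mathcal G^c)\le CT^4\nu/\Gamma.\tag{11}$$

For an unconditioned Cauchy variable $\xi_0$, the Poisson formula gives $\mathbb E\log|1-v\xi_0|=\frac12\log(1+v^2)$. Removing the tail $|\xi_0|>\Gamma$ leaves
$$\mathbb E\log|1-v\xi|\ge\tfrac12\log(1+v^2)-C\Gamma^{s-1}|v|^s.$$
Lemma 4 with $a=CN/(Hy)$, followed by (9), gives $\Pr(|v_T|\ge1)\ge cT\nu/m^2$. Hence, by (5),
$$\mathbb E\log|F^T|\ge cm^5\nu-C\nu.$$

Define $Z=\log(\|\hat x^T\|/\|\hat x^n\|)$ on $\mathcal G$, and $Z=-C_*T$ otherwise. On $\mathcal G$ we have $|Z|\le2\sqrt m$ and
$$\log\|\hat x^T\|\ge\log|F^T|-2\Gamma^s|\hat w^T-F^T|^s.$$
Since $\mathbb E|F^T|^s\le C$, the quantity $\mathbb E[\log^+|F^T|;\mathcal G^c]$ is at most $T\Pr(\mathcal G^c)$ plus a negligible term. Lemma 6, (5) and (11) now give
$$\mathbb EZ\ge(cm^5-Cm^4)\nu\ge2\nu.$$
Under the stationary law of the silence table, our condition on the initial silences fails with negligible probability. We can therefore **fix $\xi$** so that the stationary mean of $Z$ is at least $\nu$. This fixes the instance.

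**Transfer to the true trajectory.** Start a block at each time $j(T-n)$, with its own $\hat x$, $\mathcal G$ and $Z$. In local time, the intervals $[n,T]$ of successive blocks tile the time axis from round $n$ onward.

Apply Lemma 5 to the true trajectory $x$ on each of the $m$ subwindows of length $m$ in $[0,n]$. Call the block *unlucky* if the silences stay at most $m$ on $[0,n]$ and all these trials fail. This event is decided before the next block starts and has conditional probability at most $(1-c)^m$. By the martingale strong law, the limiting frequency of unlucky blocks is at most $(1-c)^m$.

Suppose $\mathcal G$ holds and the trial on $[u,u+m]$ succeeds. The solution
$$\check x=x/w^{u+m}-\hat x/\hat w^{u+m}$$
has $\check w^{u+m}=0$ and $\|\check x^u\|\le A+2\Gamma e^{\sqrt m}$. By Lemma 5(b) and the bound on transfer matrices, $\|\check x^t\|\le e^{-cm}$ for $n\le t\le T$. On the same interval, $|\hat w^t/\hat w^{u+m}|\ge e^{-\sqrt m}/(2\Gamma)$. Consequently,
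$$\log\frac{\|x^T\|}{\|x^n\|}\ge Z-e^{-cm},\qquad |w^T|\ge e^{-m}\|x^T\|.\tag{12}$$
On every other block, (7) bounds the increment below by $-C_*T$.

By ergodicity of the silence chain, the block averages of $Z$ converge almost surely to its stationary mean. Unlucky blocks subtract only a negligible amount. Hence $\log\|x\|$ asymptotically gains at least $\nu/2$ per block.

Finally, $\mathcal G$ has frequency at least $\nu/(2\sqrt m)$, which exceeds that of unlucky blocks. So (12) holds infinitely often, and $|w^t|$ grows exponentially along a subsequence. □

### 3.6. Discussion of the Penalty Threshold

**Corollary 1.** *Let sampling be independent and $q>0$. If $q<1$, assume $Q(r)\ne0$ for all integers $r\ge1$. As $\kappa\to\infty$ with $N\ge2$ and $\log N=O(\log\kappa)$,*
$$\frac{\log A^*(N,\kappa)}{\log(N\kappa)}\longrightarrow\begin{cases}0,&q\ge1,\\[2pt] \dfrac{1-q}{2q-1},&\frac12<q<1,\\[6pt] \infty,&q\le\frac12.\end{cases}$$
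*If $q>1$, then $A^*\le C\log^2(2\kappa)$ for all $N$ and $\kappa$, under either sampling model.*

*Proof.* For the upper bounds, use Theorem 1 with $s=1$ if $q>1$, and let $s\uparrow q$ if $\frac12<q\le1$. For the lower bounds when $q<1$, take any $\gamma>(1-q)/q$ with $\gamma(2q-1)<1-q$. Then $A=(N\kappa)^\gamma$ satisfies (4) for a small fixed $\varepsilon$, and Theorem 2 applies. □

| Analysis | Compensation | Guarantee |
|---|---|---|
| [2, 3] | none | convergence in expectation |
| [1] | $1+\beta R$, with $R$ replaced by its mean | mean-square bound, which cannot hold for $q<2$ |
| Theorems 1 and 2 | $1+\beta R$ | almost sure linear convergence for $q>\frac12$, with the sharp penalty exponent |

Table 2. Guarantees for primal-dual updates with and without silence compensation.

The divergence theorem uses independent sampling, nonconvex client losses and $\kappa\ge A^\varepsilon$. We do not prove it for uniform sampling, convex clients or bounded $\kappa$. Both theorems concern the uncapped rule analyzed in [1]; the capped table used in its experiments is a different algorithm.
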